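\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\es}{\emptyset}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}

\title{Weak Consistency of Recursive Spectral Clustering Is Not Inherited:\\
Sharp Examples from Hierarchical Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

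\begin{abstract}
Recursive spectral clustering builds a dendrogram by repeatedly splitting a network according to the signs of the Fiedler vector of its unnormalized Laplacian. The guarantees of Lei, Li and Lou reach the lower levels of a hierarchical stochastic block model only when the splits above are exact. We show that the hierarchy below an almost exact split can be lost entirely. We construct dense models with an unequal top split, indexed by a signal-to-noise ratio $\theta$. For $\theta>1$ the whole hierarchy is recovered exactly. For $\theta$ in an explicit interval $(\theta_0,1)$, where $\theta_0\ge 1/2$, the first split misplaces only $n^{1-\theta+o(1)}$ of the $n$ vertices. Yet every cluster, at every depth, contains asymptotically the same fraction of each community on the smaller side, even if those communities are cliques of linear size. The misplaced vertices take over the recursion, and their neighborhoods become the next splits. For every integer $r\ge2$ we also give models with suitably tuned degrees of order $n^{1/r}$, in which the same threshold separates exact recovery from the failure of weak recovery.
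\end{abstract}

\section{Introduction}\label{sec:intro}

Networks are often organized at several levels at once. In the collaboration network of a university, faculties divide into departments and departments into research groups. A divisive algorithm looks for the faculties first, and then searches for departments inside each estimated faculty. Its first cut will seldom be perfect. It therefore matters whether a few people placed in the wrong faculty can stop the algorithm from finding the departments.

Recursive spectral algorithms have been analyzed under hierarchical models in \cite{balakrishnan,li,lei19}. Lei, Li and Lou \cite{lll} treated sparse, unbalanced and multiscale hierarchies, for the algorithm that splits by the signs of the Fiedler vector of the unnormalized Laplacian. They descend the tree by showing that a split is exact, so that each side is again a block model. They also prove that the first split is weakly consistent under milder conditions, and they remark that this result does not pass to lower splits, since a contaminated cluster is no longer a block model. The remark identifies an obstacle to the proof, but leaves open what the algorithm does. One might expect it to split off the few misplaced vertices and then carry on correctly.

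In this paper we show that the algorithm itself can fail, and in a family of models we locate the failure sharply. The family has a bounded tree, communities of linear size, an unequal top split, and a signal-to-noise ratio $\theta$ for that split. When $\theta>1$, every split is exact. When $\theta_0<\theta<1$, for an explicit $\theta_0$, the first split moves $n^{1-\theta+o(1)}$ vertices from the larger side to the smaller one. We call them \emph{strays}. If the network is dense, then for any fixed number of further levels each split on that side separates the neighbors of one stray from its non-neighbors. As a result, no cluster of the dendrogram distinguishes the communities on that side. At $\theta=1$, with high probability, either the whole hierarchy is recovered exactly or the next split cuts each of those communities into two pieces of linear size. For suitably tuned degrees of order $n^{1/r}$ we prove that weak recovery fails at the same threshold, with a ball of radius $r$ in place of the neighborhood.

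The proofs rest on two facts. First, a vertex of distinctly lowest degree determines the Fiedler vector up to a small $\ell_1$ error. Second, the stray of lowest degree is distinctly lowest in each cluster that we need to examine. The main difficulty is that the strays are chosen by an eigenvector of the whole graph, so they depend on every edge.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\one_B$ for the indicator of a set $B$. For a matrix $M$, $M_i^T$ is its $i$-th row, $\|M\|$ is its spectral norm, and $\cL(M)=\diag(M\one)-M$. The number of neighbors of a vertex $i$ in $B$ is $d_B(i)$. Networks have vertices and trees have nodes. The positive constants $c,C$ may change from line to line. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Error terms in such statements are bounded by deterministic sequences, uniformly over the vertices and sets concerned.

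\section{A Family of Hierarchical Stochastic Block Models}\label{sec:model}

\subsection{Model formulation}
We use the binary tree stochastic block model (BTSBM) of \cite{clauset,balakrishnan,lll}. The nodes of a binary tree $\T$ are labeled by binary strings, with root $\es$. Each node $s$ carries a set $\G_s$ of $n_s$ vertices and a probability $p_s$. The root carries $[n]$, and the sets of two siblings partition the set of their parent. For $i,j\in[n]$, including $i=j$, put $P_{ij}=p_s$, where $s$ is the deepest node with $i,j\in\G_s$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The model is weakly assortative if $p_s$ increases strictly from parent to child.

\begin{definition}\label{def:model}
Fix an integer $r\ge1$ and $\theta\in(0,\infty)$, and write $q=p_\es$. A sequence of BTSBMs belongs to $\mathcal M_r(\theta)$ if the following hold.
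\begin{enumerate}[(1)]
\item The tree is fixed, node $1$ is a leaf, and node $0$ is not. For every $s$, $n_s/n\to\pi_s>0$, and $\pi_0<\pi_1$.
\item If $r=1$, then $q\in(0,1)$ is constant. If $r\ge2$, then $nq\asymp n^{1/r}$.
\item In the subtree rooted at $0$, $p_s=b_sq\le1$, where the constants $b_s$ increase strictly from parent to child and $b_0>1$.
\item We have $p_1>q$ and
\[
\theta_n:=\frac{n_0n_1}{n}\cdot\frac{(p_1-q)^2}{2q(1-q)\log n}\longrightarrow\theta .
\]
\end{enumerate}
\end{definition}

These models are weakly assortative, and $p_1=(1+o(1))q$. We call $\G_s$ an \emph{inner community} if $s$ lies strictly below node $0$. The letters $a,a'$ denote leaves below $0$, and $b_{aa'}$ is the value of $b_s$ at their lowest common ancestor. Put
\begin{equation}\label{eq:beta}
\nu_a=\frac{\pi_a}{\pi_0},\qquad
\beta_a=\sum_{a'}\nu_{a'}b_{aa'}\ge b_0,\qquad
\theta_0=\max\Big\{\frac{\pi_0}{\pi_1},\frac1{2r}\Big\}<1 .
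\end{equation}
A vertex of $\G_a$ has about $\beta_an_0q$ neighbors in $\G_0$. A vertex of $\G_1$ has only about $n_0q$.

\subsection{Laplacians and the recursive algorithm}
The unnormalized Laplacian is $L=\cL(A)$. A Fiedler vector is an eigenvector for the smallest eigenvalue of $L$ on $\one^\perp$, which is called the Fiedler value. The population Laplacian $\cL(P)$ has Fiedler value $nq$ and unit Fiedler vector $u^*$ given by \cite{balakrishnan,lll}
\[
u_i^*=\sqrt{\frac{n_1}{n_0n}}\quad(i\in\G_0),\qquad
u_i^*=-\sqrt{\frac{n_0}{n_1n}}\quad(i\in\G_1).
\]

The algorithm starts from the cluster $[n]$. It splits each cluster by the signs of a Fiedler vector of the induced subgraph, assigning zero entries arbitrarily. We let it run down to single vertices and write $\widehat\T$ for the family of all clusters. A stopping rule can only select a subfamily of $\widehat\T$, so our negative results apply to every stopping rule.

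We recall the main result of \cite{lll}. Let $d^*_{\min}$ and $d^*_{\max}$ be the smallest and largest expected degrees in a weakly assortative BTSBM with $\xi:=\max_s n/n_s=O(1)$. Theorem 3.1 of \cite{lll} shows that the first split is $(\G_0,\G_1)$ w.h.p.\ if, for a sufficiently large constant $C$ depending on $\xi$,
\begin{align}
\min\{n_0(p_0-q),\,n_1(p_1-q)\}&\ge C\sqrt{(n_0p_0+n_1p_1)\log n},\label{eq:gap}\\
(d^*_{\min}-nq)^4&\ge C(d^*_{\max})^3\log n.\label{eq:var}
\end{align}
Their Theorem 3.2 bounds the $\ell_2$ error of the Fiedler vector under \eqref{eq:gap} alone, with a constant that does not depend on $\xi$.

\section{Inconsistency of Recursive Spectral Clustering}\label{sec:theory}

\subsection{Criteria for consistency}
A community $\G_s$ is \emph{exactly recovered} if $\G_s\in\widehat\T$. It is \emph{weakly recovered} if some $\cC\in\widehat\T$ satisfies $|\cC\triangle\G_s|=o(n)$. The cluster may occur at any depth, so the algorithm is allowed to spend any number of splits on removing errors. To measure whether anything is learned about the inner communities, define the \emph{resolution}
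\[
\cR=\max_{\cC\in\widehat\T}\ \max_{a,a'}\left(\frac{|\cC\cap\G_a|}{n_a}-\frac{|\cC\cap\G_{a'}|}{n_{a'}}\right)\in[0,1].
\]
Exact recovery of any inner community gives $\cR=1$. At the other extreme, $\cR\to0$ says that every cluster takes asymptotically the same share of each inner community.

\subsection{Main results}

\begin{thm}[First split]\label{thm:first}
Consider $\mathcal M_r(\theta)$ with $r\ge 1$ and $\theta>\pi_0/\pi_1$. With high probability the first split has the form $\hG_0=\G_0\cup S$, $\hG_1=\G_1\setminus S$ for a set $S\subset\G_1$, and the following hold.
\begin{enumerate}[(1)]
\item If $\theta>1$, then $S=\es$ and every $\G_s$ is exactly recovered.
\item If $\theta=1$, then $|S|\le n^{o(1)}$. If $\theta<1$, then $|S|=n^{1-\theta+o(1)}$.
\end{enumerate}
\end{thm}

The elements of $S$ are the strays. The first split is weakly consistent on both sides of $\theta=1$, but the later splits behave very differently.

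\begin{thm}[Dense networks]\label{thm:dense}
Consider $\mathcal M_1(\theta)$ with $\theta_0<\theta\le1$.
\begin{enumerate}[(1)]
\item With high probability, either $S=\es$ and every $\G_s$ is exactly recovered, or the split of $\hG_0$ separates one stray together with its neighbors from all the other vertices. In the second case every cluster in $\widehat\T$ differs from every inner community in at least $cn$ vertices.
\item Let $\theta<1$ and fix $m\ge1$. With high probability, the clusters $m$ levels below $\hG_0$ can be indexed as $\cC_\eta$, $\eta\in\{0,1\}^m$, so that for each $\eta$ there are distinct strays $v_1,\dots,v_m$ with
\[
\cC_\eta\cap\G_0=\{i\in\G_0: A_{iv_1}=\eta_1,\dots,A_{iv_m}=\eta_m\}.
\]
The cluster $\cC_\eta$ contains a fraction $\prod_{j}q^{\eta_j}(1-q)^{1-\eta_j}+o(1)$ of every inner community.
\item If $\theta<1$, then $\cR\to0$ in probability.
\end{enumerate}
\end{thm}

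\begin{rem}[Two cliques that are never found]
Take three leaves of sizes $n_{00}=n_{01}=n/6$ and $n_1=2n/3$, with
\[
p_\es=\tfrac12,\qquad p_0=\tfrac35,\qquad p_{00}=p_{01}=1,\qquad p_1=\tfrac12+t\sqrt{\log n/n}.
\]
Here $\theta=4t^2/9$ and $\theta_0=1/2$. If $t>3/2$, both cliques are recovered exactly. If $3/\sqrt8<t<3/2$, the first split makes $o(\sqrt n)$ errors, and every cluster of the dendrogram contains the same number of vertices from the two cliques, up to $o(n)$.
\end{rem}

\begin{rem}[No universal constant in the density gap suffices]
In $\mathcal M_1(\theta)$ the left side of \eqref{eq:gap} equals $\sqrt{2\theta_n(n_1/n_0)q(1-q)n\log n}$ for large $n$. Hence \eqref{eq:gap} holds at the root once $2\theta(1-q)\pi_1>C^2b_0\pi_0$. At the other internal nodes it holds with any constant. Given $C$ and $\theta\in(1/2,1)$, a small $\pi_0$ therefore yields a model with $\xi=O(1)$ that satisfies \eqref{eq:gap} at \emph{every} internal node and has $\cR\to0$. So the hypothesis of \cite[Theorem 3.2]{lll}, imposed throughout the tree, does not guarantee even partial recovery below the first split. No theorem of \cite{lll} is contradicted, since \eqref{eq:var} fails at the root.
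\end{rem}

\begin{rem}[The loss is due to the algorithm]
Vertices of $\G_1$ have degree $(1+o(1))nq$, and vertices of $\G_0$ have degree at least $(1+\pi_0(b_0-1)-o(1))nq$. Thresholding the degrees and then running the recursion on $\G_0$ recovers the hierarchy exactly for every $\theta$.
\end{rem}

In a sparse network the neighborhood of a stray is negligible, but its influence reaches further.

\begin{thm}[Sparse networks]\label{thm:sparse}
Consider $\mathcal M_r(\theta)$ with $r\ge2$ and $\theta_0<\theta\le1$. Suppose that all $\beta_a$ have a common value $\beta$, and that
\begin{equation}\label{eq:tuned}
(\beta n_0q)^r/n_0\longrightarrow\gamma\in(0,1).
\end{equation}
With high probability one of the following holds, and it is the second if $\theta<1$.
\begin{enumerate}[(1)]
\item $S=\es$ and every $\G_s$ is exactly recovered.
\item For some stray $v$, one side of the split of $\hG_0$ differs in $o(n)$ vertices from the ball of radius $r$ about $v$ in the subgraph on $\G_0\cup\{v\}$. This side contains a fraction $1-e^{-\gamma/\beta}+o(1)$ of every inner community. Every cluster in $\widehat\T$ differs from every inner community in at least $cn$ vertices.
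\end{enumerate}
\end{thm}

\begin{rem}[Degrees $n^{o(1)}$]
The fraction $1-e^{-\gamma/\beta}$ does not depend on $r$. Fix the other constants, with $\max\{\pi_0/\pi_1,1/4\}<\theta<1$, and let $r$ grow sufficiently slowly with $n$. A diagonal argument gives models with degrees $n^{o(1)}$ in which the first split is weakly consistent and no inner community is weakly recovered.
\end{rem}

\subsection{Main challenge in following the recursion}
It is easy to see that a stray has low degree in $\hG_0$, and that the next Fiedler vector puts almost all of its $\ell_2$ mass on strays. This alone does no harm. If the split merely removed some strays, the recursion could still succeed at a later depth. What matters is the signs of the remaining entries. These are typically of order $1/n$, far below the accuracy of a Davis--Kahan bound.

If several strays have nearly the same degree, the Fiedler vector may mix them, and its signs are then hard to predict. We must exclude such near ties. However, $S$ is a function of the whole graph, and each later cluster depends on the earlier ones, so we cannot treat the strays as independent outliers.

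\subsection{Proof ideas}
We work in $\ell_1$, where the entries of order $1/n$ carry a constant share of the mass. Consider a dense cluster consisting of $B\subset\G_0$ and some strays, of which $v$ has distinctly the lowest degree. Let $\lambda$ be the Fiedler value, let $d_i$ be the degrees within the cluster, and scale the Fiedler vector so that $u_v=1$. Lemma~\ref{lem:takeover} shows that
\[
(d_i-\lambda)u_i=A_{iv}-d_B(i)/|B|+o(1)\qquad(i\ne v).
\]
Since $d_i>\lambda$ and $d_B(i)/|B|$ stays away from $0$ and $1$, the single entry $A_{iv}$ decides the sign of $u_i$.

To exclude near ties we never condition on $S$. A stray has unusually many neighbors in $\G_0$ relative to its number of neighbors in $\G_1$. To have nearly the lowest degree among strays, it must also deviate in a second direction. Together the two requirements force one linear statistic of its row of $A$ to be nearly as large as the maximum over all of $\G_1$. Only $n^{\eps}$ vertices qualify, with $\eps$ as small as we like. We can then afford a union bound over all the sequences of strays that the recursion might select.

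\subsection{Comparison with previous theoretical results}
Theorem~\ref{thm:first} adapts the leave-one-out method of \cite{afwz}, developed for Laplacians in \cite{lei19,dls}. Deng, Ling and Strohmer \cite{dls} showed that the Fiedler vector attains the exact recovery threshold for two symmetric blocks. Bhaskara et al.\ \cite{bhaskara} proved that it tolerates certain semirandom changes. Both papers concern a single split.

Our contribution is Theorems~\ref{thm:dense} and~\ref{thm:sparse}. The closest discussion is that of Dreveton et al.\ \cite{dreveton}. They note that top-down errors are locked in and may propagate, and they give numerical evidence that recursive spectral splitting misses the information-theoretic threshold for exact recovery. In our dense models the locked-in errors number only $o(\sqrt n)$, and we prove that they are amplified until the resolution vanishes. Fang and Rohe \cite{fang} describe a different instability of top-down splitting, which arises when population eigenvector entries are near zero. Here the model is correctly specified and $|u_i^*|\asymp n^{-1/2}$.

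It is well known that eigenvectors of the unnormalized Laplacian can localize at vertices of low degree \cite{luxburg,kawamoto}. Cai and Li \cite{caili} showed by simulation that a small group of added outliers can defeat spectral clustering. In our setting the algorithm creates its own outliers. We know of no earlier proof that an almost exact split can destroy the hierarchy beneath it.

\section{Proofs of main results}\label{sec:proofs}

Put $W=A-\E A$. Since $\cL$ ignores diagonal entries, $L=\cL(P+W)$. Define
\[
\tau=\sqrt{2q(1-q)\log n},\qquad X_i(\phi)=W_i^T\phi/\tau\quad(\phi\in\mathbb R^n).
\]
A vector $\phi$ is \emph{flat} if $\|\phi\|_\infty=O(n^{-1/2})$. We use $nq\asymp n^{1/r}$ without comment.

\subsection{Supporting lemmata}

\begin{lem}\label{lem:tools}
\begin{enumerate}[(1)]
\item With high probability, $\|W\|=O(\sqrt{nq})$.
\item For fixed $x$, $\P(|W_i^Tx|\ge t)\le2\exp\big(-c\min\{t^2/(q\|x\|_2^2),\,t/\|x\|_\infty\}\big)$. In particular, $|W_i^Tx|\le C(\tau\|x\|_2+\|x\|_\infty\log n)$ with probability at least $1-n^{-2}$.
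\item A sum of independent Bernoulli variables with variance $\sigma^2$ takes any given value with probability at most $C/\sigma$.
\item Let $u$ be a unit Fiedler vector of a Laplacian $L'$ whose third smallest eigenvalue is at least $\mu+h$, where $h>0$. If $x\perp\one$ is a unit vector with $x^Tu\ge0$, then $\|x-u\|_2\le\sqrt2\,\|(L'-\mu I)x\|_2/h$.
\end{enumerate}
\end{lem}

\begin{proof}
By \cite[Theorem 5.2]{leirinaldo}, a graph with independent edges satisfies $\|A-\E A\|\le C\sqrt d$ with probability at least $1-1/n$ whenever $d\ge\max\{n\max_{ij}P_{ij},\log n\}$. This gives (1). Part (2) is Bernstein's inequality. Part (3) follows by Fourier inversion, because the characteristic function has modulus at most $\exp(-\sigma^2(1-\cos t))$. Part (4) is the Davis--Kahan bound, obtained by expanding $x$ in an eigenbasis of $L'$.
\end{proof}

The next lemma is proved by the classical method of exponential tilting.

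\begin{lem}\label{lem:md}
Let $F\subset\G_1$ have bounded size, and condition on the rows of $A$ indexed by $F$. Let $\phi,\phi_1,\phi_2$ be flat. Let $B\subset\G_0$ and $U\subset\G_1\setminus F$ have size at least $cn$, and let $J$ be an interval of length $|J|\ge1$. All of these may depend on the conditioned rows. For $v\in\G_1\setminus F$ and real $x$:
\begin{enumerate}[(1)]
\item $\P(X_v(\phi)\ge x)\le n^{\|\phi\|_2^2-2x+o(1)}$.
\item $\P(X_v(\phi)\ge x,\ d_B(v)\in J)\le n^{\|\phi\|_2^2-2x+o(1)}|J|/\sqrt{nq}$.
\item Fix $\eps>0$ and suppose $\|\phi\|_2^2\le1-2\eps$. With probability $1-n^{-\omega(1)}$, at least $n^{1-\|\phi\|_2^2-\eps}$ vertices $w\in U$ satisfy $|X_w(\phi_l)-\phi^T\phi_l|\le\eps$ for $l=1,2$.
\end{enumerate}
\end{lem}

For a flat unit vector $\phi$ and fixed $x>0$, applying (1) to $x\phi$ at level $x^2$ gives
\begin{equation}\label{eq:tail}
\P(X_v(\phi)\ge x)\le n^{-x^2+o(1)}.
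\end{equation}

\begin{proof}
Let $R$ be a set with $F\cup\{v\}\subset R\subset\G_1$ and $|R|=o(n)$. A bar over a vector means that its coordinates in $R$ are set to zero. This changes inner products of flat vectors by $o(1)$. The numbers $t_j=2\bar\phi_j\log n/\tau$ are uniformly $o(1)$. For $j\notin R$, the variable $W_{vj}$ is bounded by $1$ and has variance $(1+o(1))q(1-q)$. Therefore
\[
Z:=\E\,n^{2X_v(\bar\phi)}=\exp\Big((1+o(1))\frac{q(1-q)}2\sum_jt_j^2\Big)=n^{\|\phi\|_2^2+o(1)}.
\]
Let $\widetilde\P$ have density $n^{2X_v(\bar\phi)}/Z$. Under $\widetilde\P$ the variables $A_{vj}$, $j\notin R$, are independent Bernoulli variables with means $P_{vj}+(1+o(1))q(1-q)t_j$. For every event $\mathcal E$,
\begin{equation}\label{eq:tilt}
\P(\mathcal E)=Z\,\widetilde\E\big[n^{-2X_v(\bar\phi)};\,\mathcal E\big].
\end{equation}

For (1) and (2) take $R=F\cup\{v\}$, so that $X_v(\phi)=X_v(\bar\phi)+o(1)$ deterministically. Then \eqref{eq:tilt} gives (1). It also gives (2), by Lemma~\ref{lem:tools}(3), because $d_B(v)$ has variance of order $nq$ under $\widetilde\P$.

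For (3) choose $U'\subset U$ of size $\lceil n/\log n\rceil$, and take $R=F\cup U'$ and $v\in U'$. Let $\mathcal E_v$ be the event that $|X_v(\bar\phi')-\phi^T\phi'|\le\eps/8$ for each $\phi'\in\{\phi,\phi_1,\phi_2\}$. Under $\widetilde\P$, the variable $X_v(\bar\phi')$ has mean $\phi^T\phi'+o(1)$ and variance $O(1/\log n)$. Thus $\widetilde\P(\mathcal E_v)\to1$, and \eqref{eq:tilt} gives $\P(\mathcal E_v)\ge n^{-\|\phi\|_2^2-\eps/2}$. The events $\mathcal E_v$, $v\in U'$, involve disjoint sets of edges and so are independent. By Chernoff's bound, the stated number of them occur with probability $1-n^{-\omega(1)}$.

It remains to remove the bars. The coordinates in $F$ contribute $o(1)$ to $X_v(\phi_l)$. By Lemma~\ref{lem:tools}(2), those in $U'$ contribute at most $\eps/2$, except with probability $2e^{-c\log^2n}$. A union bound over $v$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}

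Put $g=\sqrt n\,\tau$, so that $\sqrt{nq}\ll g\ll nq$. By the definition of $\theta_n$,
\begin{equation}\label{eq:signal}
n_1(p_1-q)=g\sqrt{\theta_nn_1/n_0},
\end{equation}
and the square root converges to a number larger than $1$.

\paragraph{The eigengap.}
For $s\in\{0,1\}$ and $i\in\G_s$, let $\Gamma_i=n_s(p_s-q)+(W\one)_i$. By Lemma~\ref{lem:tools}, w.h.p.\ $\|W\|=O(\sqrt{nq})$ and $\|W\one\|_\infty=O(g)$. For fixed $\eps>0$, \eqref{eq:tail} with $\phi=-\one/\sqrt n$ shows that w.h.p.\ $(W\one)_i\ge-(1+\eps)g$ on $\G_1$. Together with \eqref{eq:signal} and $n_0(p_0-q)\asymp nq$, this gives $\min_i\Gamma_i\ge cg$.

Suppose $x$ sums to zero on each of $\G_0$ and $\G_1$. Since $P_{ij}\ge p_s$ inside $\G_s$,
\[
x^TLx=\frac12\sum_{i,j}P_{ij}(x_i-x_j)^2+\sum_i(W\one)_ix_i^2-x^TWx
\ge\sum_i(nq+\Gamma_i)x_i^2-\|W\|\,\|x\|_2^2 .
\]
Hence the third smallest eigenvalue of $L$ is at least $nq+cg$. Also,
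\[
\|(L-nqI)u^*\|_2=\|\cL(W)u^*\|_2\le\|W\one\|_2\|u^*\|_\infty+\|W\|=O(\sqrt{nq}).
\]
Let $\lambda$ be the Fiedler value and $u$ the unit Fiedler vector with $u^Tu^*\ge0$. The Rayleigh quotient of $u^*$ and Lemma~\ref{lem:tools}(4) give
\begin{equation}\label{eq:l2}
\lambda\le nq+O(\sqrt{nq}),\qquad\|u-u^*\|_2=O(1/\sqrt{\log n}).
\end{equation}

\paragraph{Leaving one vertex out.}
Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Define $\lambda^{(i)}$ and $u^{(i)}$ in the same way from $\cL(P+W^{(i)})$. We have $\|W^{(i)}\|\le\|W\|$. The $i$-th row sum of $W^{(i)}$ is zero, and the other row sums change by at most $1$. So, on the same event, \eqref{eq:l2} holds for every pair $(\lambda^{(i)},u^{(i)})$. Since $u^{(i)}$ is independent of $W_i$, we may also assume the last bound in Lemma~\ref{lem:tools}(2) for all $i$ and all $x\in\{u^*,u^{(i)},u^{(i)}-u^*\}$.

Put $\sigma_i=(P\one)_i-nq$. This is of order $g$ on $\G_1$ and of order $nq$ on $\G_0$. In both cases $\|P_i-q\one\|_2=O(\sigma_i/\sqrt n)$. The $i$-th eigenvector equation for $u^{(i)}$ is
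\[
(nq+\sigma_i-\lambda^{(i)})u_i^{(i)}=(P_i-q\one)^Tu^{(i)},
\]
so $u_i^{(i)}=O(n^{-1/2})$.

The residual $(L-\lambda^{(i)}I)u^{(i)}=\cL(W-W^{(i)})u^{(i)}$ has $i$-th entry $(W\one)_iu_i^{(i)}-W_i^Tu^{(i)}$. For $j\ne i$ its $j$-th entry is $W_{ij}(u_j^{(i)}-u_i^{(i)})$. By Lemma~\ref{lem:tools}(4) and $\|W_i\|_2\le\|W\|$,
\[
\|u-u^{(i)}\|_2\le\frac Cg\Big(\frac g{\sqrt n}+\tau+(\log n+\sqrt{nq})\|u^{(i)}\|_\infty\Big)
\le\frac C{\sqrt n}+o(1)\|u^{(i)}\|_\infty .
\]
Since $\|u^{(i)}\|_\infty\le\|u\|_\infty+\|u-u^{(i)}\|_2$, we may replace $\|u^{(i)}\|_\infty$ by $\|u\|_\infty$ on the right. Then $|u_i|\le|u_i^{(i)}|+\|u-u^{(i)}\|_2\le Cn^{-1/2}+o(1)\|u\|_\infty$ for all $i$. It follows that $\|u\|_\infty$, $\|u^{(i)}\|_\infty$ and $\|u-u^{(i)}\|_2$ are all $O(n^{-1/2})$. Consequently
\[
|W_i^T(u-u^*)|\le\|W\|\,\|u-u^{(i)}\|_2+|W_i^T(u^{(i)}-u^*)|
=O\Big(\sqrt q+\frac{\tau}{\sqrt{\log n}}+\frac{\log n}{\sqrt n}\Big)=o(\tau).
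\]

\paragraph{The signs.}
We have $P_i^Tu=(P_i-q\one)^Tu=\sigma_iu_i^*+o(\sigma_i/\sqrt n)$. The eigenvector equation becomes
\[
\big((P\one+W\one)_i-\lambda\big)u_i=(1+o(1))\sigma_iu_i^*+\tau X_i(u^*)+o(\tau).
\]
The factor on the left is at least $\Gamma_i-O(\sqrt{nq})>0$. On $\G_0$ we have $\sigma_iu_i^*\asymp q\sqrt n\gg\tau$ and $X_i(u^*)=O(1)$, so $u_i>0$. On $\G_1$, \eqref{eq:signal} gives $\sigma_iu_i^*=-\sqrt{\theta_n}\,\tau$. So the split has the stated form, and for some deterministic $\eps_n\to0$, w.h.p.
\begin{equation}\label{eq:sandwich}
\{v\in\G_1:X_v(u^*)\ge\sqrt\theta+\eps_n\}\subset S\subset\{v\in\G_1:X_v(u^*)\ge\sqrt\theta-\eps_n\}.
\end{equation}
By \eqref{eq:tail} and Markov's inequality, $|S|\le n^{1-\theta+o(1)}$. In particular $S=\es$ if $\theta>1$. If $\theta<1$, the matching lower bound follows from Lemma~\ref{lem:md}(3) with $\phi_1=\phi_2=u^*$ and $\phi=xu^*$, for $x\in(\sqrt\theta,1)$ arbitrarily close to $\sqrt\theta$.

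Finally, let $s\ne\es$ be an internal node. The subgraph on $\G_s$ is a BTSBM whose probabilities and parent--child gaps are all of order $q$. It satisfies \eqref{eq:gap} and \eqref{eq:var} with any constant, so its first split is exact w.h.p. Thus, w.h.p.,
\begin{equation}\label{eq:clean}
S=\es\ \Longrightarrow\ \text{every $\G_s$ is exactly recovered}.
\end{equation}
This completes the proof. \qed

\subsection{The Fiedler vector of a contaminated cluster}

Fix an integer $m\ge0$, with $m=0$ if $r\ge2$. A \emph{history} is a list $H=((v_1,\eta_1),\dots,(v_j,\eta_j))$ of distinct vertices $v_l\in\G_1$ and bits $\eta_l$. Define
\[
V_H=\{i\notin\{v_1,\dots,v_j\}:A_{iv_l}=\eta_l\text{ for all }l\},\qquad
B_H=V_H\cap\G_0,\qquad
\varrho_H=\prod_lq^{\eta_l}(1-q)^{1-\eta_l}.
\]
The empty history has $V_H=[n]$ and $\varrho_H=1$. Consider all histories of length at most $m+1$ if $r=1$, and only the empty history if $r\ge2$. With high probability, for all these $H$, all leaves $s$, and all vertices $i$ not listed in $H$,
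\begin{equation}\label{eq:regular}
|V_H\cap\G_s|=(1+o(1))\varrho_Hn_s,\qquad
d_{V_H\cap\G_s}(i)=(1+o(1))\varrho_H\sum_{i'\in\G_s}P_{ii'}.
\end{equation}
Indeed, each quantity is a sum of independent indicators with mean at least $cn^{1/r}$, and there are polynomially many of them. We work on the event that \eqref{eq:regular} holds and $\|W\|=O(\sqrt{nq})$. On this event the next lemma is deterministic, so the set $T$ may depend on the graph in any way.

\begin{lem}\label{lem:takeover}
Let $H$ have length at most $m$, and put $B=B_H$, $N=|B|$ and $k=Nq$. Let $\Delta\to\infty$ with $\Delta\le nq$. Suppose that $v\in T\subset V_H\cap\G_1$ and
\begin{equation}\label{eq:isolated}
\kappa:=\max_id_T(i)=o(\Delta),\qquad d_B(w)\ge d_B(v)+\Delta\quad\text{for all }w\in T\setminus\{v\}.
\end{equation}
Let $d_i$, $\lambda$ and $u$ be the degrees, the Fiedler value and any Fiedler vector of the subgraph on $B\cup T$. Then $\lambda=(1+o(1))k$, $d_i>\lambda$ for $i\ne v$, and $u_v\ne0$. Scale $u$ so that $u_v=1$.
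\begin{enumerate}[(1)]
\item Define $M_{ij}=A_{ij}/(d_i-\lambda)$ and $f_i=A_{iv}/(d_i-\lambda)$ for $i,j\in B$. The restriction $u_B$ satisfies
\[
\Big\|u_B-\sum_{j=0}^{r-1}M^jf+\frac1NM^r\one\Big\|_1=o(1).
\]
\item If $r=1$, then for every $i\ne v$, $u_i>0$ when $A_{iv}=1$ and $u_i<0$ when $A_{iv}=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Scale $u$ at first so that $\|u\|_1=1$ and $u_v\ge0$. We use the equations
\begin{equation}\label{eq:eig}
(d_i-\lambda)u_i=\sum_{j\in B\cup T}A_{ij}u_j .
\end{equation}
Write $B_a=B\cap\G_a$. By \eqref{eq:regular}, $|B_a|=(\nu_a+o(1))N$. Moreover, $d_{B_a}(j)$ equals $(\nu_ab_{aa'}+o(1))k$ for $j\in B_{a'}$ and $(\nu_a+o(1))k$ for $j\in T$.

\emph{Step 1: the rest of $T$ is negligible.}
As in \cite{fiedler}, the centered indicator of $v$ has Rayleigh quotient at most $d_v+1$. So $0\le\lambda\le d_B(v)+\kappa+1$, and $\ell:=\lambda/k\le1+o(1)$. For $i\in B_a$ this gives
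\begin{equation}\label{eq:denominator}
d_i-\lambda=(\beta_a-\ell+o(1))k\ge ck.
\end{equation}
For $w\in T\setminus\{v\}$ it gives $d_w-\lambda\ge\Delta-\kappa-1>0$. Take absolute values in \eqref{eq:eig} and sum over these $w$. Each $|u_j|$ is counted at most $\kappa$ times, so
\begin{equation}\label{eq:others}
\sum_{w\in T\setminus\{v\}}|u_w|\le\frac{\kappa}{\Delta-\kappa-1}=o(1).
\end{equation}
Every vertex has $O(k)$ neighbors in $B$. Hence $M$ has bounded norm as an operator on $\ell_1$, $\|f\|_1=O(1)$, and
\begin{equation}\label{eq:fixed}
u_B=Mu_B+u_vf+e,\qquad\|e\|_1=o(1).
\end{equation}

\emph{Step 2: the sums over communities.}
Define bounded numbers $\mu_a$ by $\sum_{i\in B_a}u_i=\nu_a(\mu_a-u_v)$. Since $u\perp\one$, \eqref{eq:others} gives $\sum_a\nu_a\mu_a=o(1)$. Sum \eqref{eq:eig} over $i\in B_a$, divide by $k\nu_a$, and use \eqref{eq:beta} to obtain
\[
\sum_{a'}\nu_{a'}b_{aa'}(\mu_a-\mu_{a'})-\ell\mu_a=(1-\ell)u_v+o(1).
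\]
Multiplying by $\nu_a\mu_a$ and summing over $a$ yields
\[
o(1)=\frac12\sum_{a,a'}\nu_a\nu_{a'}b_{aa'}(\mu_a-\mu_{a'})^2-\ell\sum_a\nu_a\mu_a^2
\ge(b_0-\ell)\sum_a\nu_a\mu_a^2-o(1).
\]
As $b_0>1$, every $\mu_a$ is $o(1)$.

\emph{Step 3: mixing in $r$ steps.}
Call $y\in\mathbb R^B$ \emph{balanced} if $\|y\|_1=O(1)$ and its sum over each $B_a$ is $o(1)$. By Step 2, $z=u_B+u_v\one/N$ is balanced. By \eqref{eq:eig} and \eqref{eq:denominator}, $\|z\|_\infty=O(1/k)$, and so $\|z\|_2=O(k^{-1/2})$.

Write $M=\bar M+E$, where $\bar M_{ij}=P_{ij}/(d_i-\lambda)$. Since $\|A-P\|\le\|W\|+1$, we have $\|E\|=O(k^{-1/2})$. Let $y$ be balanced. The matrix $P$ is constant on blocks, with entries $O(q)$, so $\|\bar My\|_1=o(1)$. For $j\in B_{a'}$,
\[
\sum_{i\in B_a}M_{ij}=\frac{\nu_ab_{aa'}}{\beta_a-\ell}+o(1).
\]
Thus $My$ is balanced, and so is $Ey=My-\bar My$. By induction, for each fixed $j$ the vector $E^jz$ is balanced and $\|M^jz-E^jz\|_1=o(1)$. Because $N\asymp k^r$,
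\[
\|M^rz\|_1\le\sqrt N\,\|E\|^r\|z\|_2+o(1)=o(1).
\]
Iterating \eqref{eq:fixed} $r$ times now gives
\[
\Big\|u_B-u_v\Big(\sum_{j=0}^{r-1}M^jf-\frac1NM^r\one\Big)\Big\|_1=o(1).
\]
The vector in parentheses has bounded $\ell_1$ norm. Since $\|u\|_1=1$, this and \eqref{eq:others} force $u_v\ge c$. Equation \eqref{eq:eig} at $v$ then gives $|d_v-\lambda|=O(1)$, so $\lambda=(1+o(1))k$. Rescaling to $u_v=1$ proves (1) and keeps the sum in \eqref{eq:others} of order $o(1)$.

\emph{Step 4: all the signs when $r=1$.}
By (1), up to an error that is $o(1)$ in $\ell_1$,
\[
u_j=\frac{A_{jv}-\beta_aq}{(\beta_a-1)Nq}\qquad(j\in B_a).
\]
Let $i\ne v$. By \eqref{eq:regular} for the history $H$ extended by $(v,1)$, the vertices $i$ and $v$ have $(q+o(1))d_{B_a}(i)$ common neighbors in $B_a$. Therefore $\sum_{j\in B}A_{ij}u_j=-d_B(i)/N+o(1)$. With \eqref{eq:eig} and \eqref{eq:others},
\[
(d_i-\lambda)u_i=A_{iv}-d_B(i)/N+o(1).
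\]
The ratio $d_B(i)/N$ tends to $q$ on $T$ and to $\beta_aq$ on $B_a$. The latter is a weighted average of probabilities that gives positive weight to $p_0<1$. So all these limits lie in $(0,1)$, which proves (2).
\end{proof}

\subsection{Separation of the lowest degree}

We now verify \eqref{eq:isolated} along the recursion. Assume $\theta_0<\theta\le1$, keep $m$ as above, and fix
\[
0<\zeta<\min\Big\{\theta-\frac1{2r},\frac1{2r}\Big\},\qquad
\Delta=n^{-\zeta}\sqrt{nq},\qquad\delta=\frac{\zeta}{4m+8}.
\]
By \eqref{eq:regular} there is a constant $c_0>0$ such that w.h.p.\ $|B_H|\ge c_0n$ and $|V_H\cap\G_1|\ge c_0n$ for all histories of length at most $m$.

For $B\subset\G_0$ with $|B|\ge c_0n$, put $h=\one_B/\sqrt{|B|}$. For $v\in\G_1$,
\begin{equation}\label{eq:Xh}
X_v(h)=\frac{d_B(v)-q|B|}{\tau\sqrt{|B|}}.
\end{equation}
Write $h=\rho u^*+\sqrt{1-\rho^2}\,y$, where $y\perp u^*$ is a unit vector. Here $0<\rho\le\sqrt{n_1/n}$, so $y$ is flat. Define the flat unit vector
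\begin{equation}\label{eq:psi}
\psi_B=\sqrt\theta\,u^*-\sqrt{1-\theta}\,y=\alpha u^*-\alpha'h,
\end{equation}
where $\alpha'=\sqrt{(1-\theta)/(1-\rho^2)}$ and $\alpha=\sqrt\theta+\rho\alpha'$ are nonnegative and bounded.

Call $v\in\G_1$ \emph{extreme for $B$} if $|B|\ge c_0n$ and $X_v(\psi_B)\ge1-\delta$. Call a history \emph{extreme} if each $v_l$ is extreme for $B_{H'}$, where $H'$ consists of its first $l-1$ terms. The empty history is extreme. These notions do not refer to $S$.

\begin{lem}\label{lem:separation}
With high probability, the following holds for every extreme history $H$ of length at most $m$. If $T_H:=S\cap V_H$ is nonempty, then it contains a vertex $v$ that is extreme for $B_H$ and satisfies \eqref{eq:isolated} with $B=B_H$ and $T=T_H$. If $\theta<1$, then $T_H$ is nonempty.
\end{lem}

\begin{proof}
\emph{Step 1: every vertex has few neighbors in $S$.}
Fix a small $\eps>0$. For $i\in[n]$ let
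\[
S_i=\{v\in\G_1\setminus\{i\}:X_v(u^*)-W_{vi}u_i^*/\tau\ge\sqrt\theta-\eps\}.
\]
This set is independent of row $i$. By Chernoff's bound, w.h.p.\ $d_{S_i}(i)\le C(q|S_i|+\log n)$ for all $i$. The subtracted term is $o(1)$, so by \eqref{eq:sandwich},
\[
S\setminus\{i\}\subset S_i\subset\{v\in\G_1:X_v(u^*)\ge\sqrt\theta-2\eps\}.
\]
By \eqref{eq:tail}, the last set has at most $n^{1-\theta+5\eps}$ elements w.h.p. Hence $\max_id_S(i)\le C(n^{1/r-\theta+5\eps}+\log n)$. For small $\eps$ this is $o(\Delta)$, since $\Delta\asymp n^{1/(2r)-\zeta}$.

\emph{Step 2: strays of nearly minimal degree are extreme.}
Let $B=B_H$. We claim that w.h.p., for all histories of length at most $m$, every $w\in T_H$ with
\begin{equation}\label{eq:nearmin}
d_B(w)\le\min_{w'\in T_H}d_B(w')+\Delta
\end{equation}
is extreme for $B$. If $\theta=1$, then $\psi_B=u^*$ and the claim follows from \eqref{eq:sandwich}.

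Let $\theta<1$. For a small fixed $\eps>0$, the vector
\[
\phi=(\sqrt\theta+\eps^2)u^*-(\sqrt{1-\theta}-\eps)y
\]
has constant norm less than $1$, and $\|\phi-\psi_B\|_2\le2\eps$. Apply Lemma~\ref{lem:md}(3) with $F$ the set of vertices listed in $H$, $U=V_H\cap\G_1$, $\phi_1=u^*$, $\phi_2=h$, and a sufficiently small tolerance. Its failure probability allows a union bound over histories. We obtain a vertex $w_0\in U$ with
\[
X_{w_0}(u^*)\ge\sqrt\theta+\eps^2/2,\qquad X_{w_0}(h)\le\psi_B^Th+3\eps.
\]
By \eqref{eq:sandwich}, $w_0\in T_H$, so $T_H$ is nonempty.

Let $w\in T_H$ satisfy \eqref{eq:nearmin}. Since $\Delta=o(\tau\sqrt n)$, \eqref{eq:Xh} gives $X_w(h)\le\psi_B^Th+3\eps+o(1)$. Also $X_w(u^*)\ge\sqrt\theta-o(1)=\psi_B^Tu^*-o(1)$. By \eqref{eq:psi},
\[
X_w(\psi_B)\ge\psi_B^T(\alpha u^*-\alpha'h)-3\alpha'\eps-o(1)=1-3\alpha'\eps-o(1).
\]
This is at least $1-\delta$ if $\eps$ is small enough, which proves the claim.

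\emph{Step 3: extreme vertices are never nearly tied.}
Fix $j\le m$, bits $\eta_1,\dots,\eta_j$, and distinct vertices $v_1,\dots,v_j,v,w\in\G_1$. Let $H$ be the history formed by the pairs $(v_l,\eta_l)$. Consider the event that $H$ is extreme, that $v$ and $w$ are both extreme for $B_H$, and that $|d_{B_H}(v)-d_{B_H}(w)|\le\Delta$.

Reveal the rows of the $j+2$ vertices in order. The set for which each vertex must be extreme is determined by the earlier rows. By Lemma~\ref{lem:md}(1), each of the first $j+1$ vertices meets its requirement with conditional probability at most $n^{-1+2\delta+o(1)}$. By Lemma~\ref{lem:md}(2), the last does so with conditional probability at most $n^{-1+2\delta-\zeta+o(1)}$. Summing over all choices, the probability that any such event occurs is at most
\[
n^{2\delta(m+2)-\zeta+o(1)}=n^{-\zeta/2+o(1)}.
\]

Finally, let $H$ be extreme and let $v$ minimize $d_{B_H}$ over $T_H$. By Step 2, $v$ is extreme for $B_H$. By Steps 2 and 3, no other vertex of $T_H$ satisfies \eqref{eq:nearmin}. Together with Step 1 this gives \eqref{eq:isolated}.
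\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}

(1) If $S=\es$, use \eqref{eq:clean}. Otherwise apply Lemmas~\ref{lem:separation} and~\ref{lem:takeover}(2) to the empty history. They show that one side of the split of $\hG_0$ consists of a stray and its neighbors. By \eqref{eq:regular}, this side contains a fraction $q+o(1)$ of every inner community.

Let $\G_s$ be an inner community. A cluster of $\widehat\T$ either contains $\G_0$, or is disjoint from $\G_0$, or lies within one side of this split. In the first case it contains the sibling of $\G_s$. In the other two it misses a constant fraction of $\G_s$. So it differs from $\G_s$ in at least $cn$ vertices.

(2) We show by induction on $j\le m$ that the clusters $j$ levels below $\hG_0$ are indexed by $\eta\in\{0,1\}^j$ and have the form
\[
\cC=B_H\cup T_H\cup Q .
\]
Here $H$ is an extreme history with bits $\eta$, and $Q$ consists of vertices listed in $H$ that are adjacent to every other vertex of $\cC$. This holds for $j=0$.

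Suppose $\cC$ has this form, and put $\cC'=B_H\cup T_H$. By Lemma~\ref{lem:separation}, Lemma~\ref{lem:takeover} applies to $\cC'$ with a vertex $v$ that is extreme for $B_H$. Let $L_{\cC}$ and $L_{\cC'}$ be the Laplacians of the two induced subgraphs. On zero-sum vectors supported in $\cC'$, $L_\cC$ acts as $L_{\cC'}+|Q|I$. On zero-sum vectors that are constant on $\cC'$, it acts as $|\cC|I$. These two spaces span $\one^\perp$. The Fiedler value of $\cC'$ is $(q+o(1))|B_H|<|\cC'|$. Hence every Fiedler vector of $\cC$ is a Fiedler vector of $\cC'$ extended by zeros.

Let $H_0$ and $H_1$ extend $H$ by $(v,0)$ and $(v,1)$. Both are extreme. By Lemma~\ref{lem:takeover}(2), the children of $\cC$ are
\[
B_{H_0}\cup T_{H_0}\cup Q_0\qquad\text{and}\qquad B_{H_1}\cup T_{H_1}\cup Q_1\cup\{v\}
\]
for some partition $(Q_0,Q_1)$ of $Q$. The vertex $v$ is adjacent to every other vertex of the second child. This completes the induction. The stated fractions follow from \eqref{eq:regular}.

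(3) The root contains all of $\G_0$, and $\hG_1$ and its descendants contain none of it. These clusters contribute $0$ to $\cR$. Fix $m$. By (2), the clusters at most $m$ levels below $\hG_0$ contribute $o(1)$. Any deeper cluster lies inside some $\cC_\eta$, and so contains at most a fraction $\max\{q,1-q\}^m+o(1)$ of each $\G_a$. Thus $\cR\le\max\{q,1-q\}^m+o(1)$ w.h.p. Since $m$ is arbitrary, $\cR\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

If $S=\es$, use \eqref{eq:clean}. By Theorem~\ref{thm:first}, this case has probability $o(1)$ when $\theta<1$. If $S\ne\es$, apply Lemmas~\ref{lem:separation} and~\ref{lem:takeover} to the empty history, so that $B=\G_0$, $N=n_0$ and $k=n_0q$. Then $d_i-\lambda=(\beta-1+o(1))k$ on $B$. With $\Lambda=(\beta/(\beta-1))^r$, every entry of $M^r\one/N$ is $(\Lambda+o(1))/N$.

The $i$-th entry of $\sum_{j<r}M^jf$ is a sum of positive weights over the walks of length at most $r$ from $v$ to $i$ that stay in $B$ after leaving $v$. It vanishes outside the ball of radius $r$. Inside the ball, a shortest path alone contributes at least
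\[
\frac{1+o(1)}{((\beta-1)k)^r}=\frac{\Lambda+o(1)}{\gamma N},
\]
by \eqref{eq:tuned}. Since $\gamma<1$, the vector that approximates $u_B$ in Lemma~\ref{lem:takeover}(1) is at least $c/N$ inside the ball and at most $-c/N$ outside it. An $\ell_1$ error of $o(1)$ can affect only $o(n)$ signs. As $|S|=o(n)$, one side of the split differs from the ball in $o(n)$ vertices.

It remains to count the ball. Fix any $v\in\G_1$ and explore $\G_0\cup\{v\}$ breadth first from $v$. Suppose that layer $j\le r-1$ has $(1+o(1))\nu_ak(\beta k)^{j-1}$ vertices in each $\G_a$, as Chernoff's bound gives for $j=1$. Only $o(n)$ vertices have been reached. Each remaining vertex joins layer $j+1$ independently, with probability
\[
1-\exp\big(-(1+o(1))q(\beta k)^j\big).
\]
For $j\le r-2$ this is $(1+o(1))q(\beta k)^j$, and Chernoff's bound carries the hypothesis to layer $j+1$. For $j=r-1$ it tends to $1-e^{-\gamma/\beta}$, by \eqref{eq:tuned}. All the means involved are at least $cn^{1/r}$, so the failure probabilities allow a union bound over $v$. Thus w.h.p.\ every such ball contains a fraction $1-e^{-\gamma/\beta}+o(1)$ of each $\G_a$. The last assertion follows as in Theorem~\ref{thm:dense}(1). \qed

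\section{Conclusion and Discussion}

The analysis in \cite{lll} requires a split to be exact before it moves to the next level. Our examples show that in general this requirement cannot be relaxed. For every $\eps>0$, there are dense models in which a first split with at most $n^\eps$ errors is followed by a dendrogram of vanishing resolution. In our dense family, and in the tuned sparse families, weak recovery of the inner communities breaks down at the same value of $\theta$ as exact recovery.

Several cases remain open. We do not analyze the later splits when $\theta\le\theta_0$, and we give no rate for $\cR\to0$. In sparse networks we follow the recursion for one step only, under equal expected degrees within $\G_0$ and the tuning \eqref{eq:tuned}. That step rules out weak recovery, but it does not show that the resolution vanishes. We do not know the outcome for other polynomial degrees or for degrees of order $\log n$.

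The mechanism relies on both the unnormalized Laplacian and the threshold at zero. It would be useful to know whether a simple safeguard makes weak consistency pass down the tree in general BTSBMs. One candidate is to set aside the vertices on which the Fiedler vector localizes before each split.

\end{document}
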